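# The Price of Trimming: Tight Oracle Complexity of Trimmed M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trimmed M-estimator fits a model while discarding the $m$ largest of $n$ losses. We determine how many evaluations of the losses, counting both values and gradients, are needed to find a model with squared gradient norm at most $\varepsilon$, together with the outliers of that model. For $L$-smooth losses, initial suboptimality $\Delta$, and $1\le m\le n/2$, the answer is $\Theta(n+\sqrt{nm}\,L\Delta/\varepsilon)$. Trimming therefore multiplies the leading cost of ordinary fitting by $\sqrt m$. When a fixed fraction of the data is trimmed, no randomized algorithm improves on the full gradient method. Over a polynomial range of accuracies, this remains true for convex losses. We also find the sharp trade-off between cost and the accuracy of the trimming. The upper bounds come from a variance-reduced method that selects outliers using stale linear models of the losses.

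## 1 Introduction

One way to protect a model from contaminated data is to let the fitting procedure decide which observations to ignore. Given losses $f_1,\dots,f_n$ and a number $m$ of suspected outliers, set $h=n-m$ and solve

$$\operatorname*{minimize}_x\quad \frac1n\sum_{i=1}^h f_{i:n}(x),\tag{1}$$

where $f_{1:n}(x)\le\dots\le f_{n:n}(x)$ are the sorted losses. For squared residuals this is Rousseeuw's least trimmed squares estimator [14].

The classical algorithms for (1) alternate between ranking all the losses and improving the fit on the $h$ smallest [15, 18]. The simplest takes a gradient step of size $1/L$ after each ranking, and reaches squared gradient norm $\varepsilon$ with $O(n/\varepsilon)$ evaluations. Without trimming, one can do much better. Variance reduction needs only $O(n+\sqrt n/\varepsilon)$ evaluations [9, 10], even with a nonconvex regularizer [17]. Peng, Tang and Jia recently proved that this rate is optimal for individually smooth losses [13].

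Aravkin and Davis [1] brought variance reduction to trimming. They studied

$$\operatorname*{minimize}_{w,\,x}\quad F(w,x):=\frac1n\sum_{i=1}^n w_if_i(x)+r_1(w)+r_2(x),\tag{2}$$

which reduces to (1) when $r_2=0$ and $r_1$ is the indicator of $W_h=\{w\in[0,1]^n:\sum_iw_i=h\}$. Their SMART algorithm makes a pair of proximal residuals small with $O(n+n^{2/3}/\varepsilon)$ gradient evaluations.

Later, Davis and Grimmer [7] analyzed a stochastic subgradient method for trimming convex Lipschitz losses. Driggs et al. [8] obtained a $\sqrt n$ rate for a stochastic version of PALM [4]. That rate also concerns proximal residuals, and it depends on a joint Lipschitz constant for the two blocks. A $\sqrt n$ rate is known for difference-of-convex programs whose sampled components are smooth [11], but the ranking in (1) is nonsmooth. These results leave open the question behind [1]:

> Is fitting a trimmed model, and identifying its outliers, as cheap as ordinary fitting?

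We show that it is not, and we compute the extra cost.

### 1.1 Contributions

**The Exact Complexity.** We prove matching bounds over all randomized algorithms (Corollary 3):

> trimming $m$ of $n$ losses takes $\Theta(n+\sqrt{nm}\,L\Delta/\varepsilon)$ evaluations.

This improves on the full gradient method whenever $m=o(n)$. It also shows that an $n^{2/3}/\varepsilon$ rate with correct trimming is possible exactly when $m=O(n^{1/3})$.

**No Speedup at a Fixed Trimming Fraction.** For $m$ proportional to $n$, the usual setting in robust statistics, the full gradient method is optimal. It remains optimal for convex losses with no regularizer, as long as $L\Delta/\varepsilon\le\sqrt n/\log n$ (Theorem 4).

**The Cost of Accurate Weights.** Suppose the weights may be suboptimal by $\lambda\varepsilon/L$, where $1\le\lambda\le\min\{m,\sqrt n\}$. Then $\sqrt{nm}$ is replaced by $\min\{\sqrt{nm/\lambda},\,n/\lambda\}$ in both bounds. At the top of this range we recover the untrimmed rate. For every $\lambda\ge1$, the upper bound covers problem (2) with nonconvex $r_1$ and $r_2$.

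**Organization.** Section 2 describes the algorithm, Section 3 gives its rates, and Section 4 gives the lower bounds. The proofs are in the appendices.

### 1.2 Notation

The variable $x$ lies in a finite-dimensional Euclidean space. Each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz. The functions $r_1,r_2$ are proper and lower semicontinuous, and $\partial$ is the limiting subdifferential. We assume that, for some $1\le m\le n/2$,

$$\operatorname{dom}r_1\subseteq[0,1]^n,\qquad \|w-w'\|_1\le 2m\quad\text{for all }w,w'\in\operatorname{dom}r_1.$$

The set $W_h$ satisfies this with $m=n-h$. We write $\alpha=m/n$ and $\Phi(x)=\min_wF(w,x)$. The starting point $x^0$ satisfies $\Phi(x^0)-\inf\Phi\le\Delta<\infty$. Since $F$ is bounded below, $\operatorname{prox}_{\gamma r_2}$ is nonempty for $\gamma<1/L$. Ties in all minimizations are broken by a fixed rule.

One *evaluation* returns $(f_i(x),\nabla f_i(x))$ for a chosen pair $(i,x)$. We measure the quality of the fit and of the trimming by

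$$\operatorname{res}(w,x)=\operatorname{dist}\Big(0,\ \frac1n\sum_iw_i\nabla f_i(x)+\partial r_2(x)\Big)^2,\qquad \operatorname{gap}(w,x)=F(w,x)-\Phi(x).$$

A pair is *$(\varepsilon,\delta)$-stationary* if $\operatorname{res}\le\varepsilon$ and $\operatorname{gap}\le\delta$.

For problem (1), $x$ belongs to an $(\varepsilon,0)$-stationary pair exactly when $\Phi$ has a Clarke subgradient at $x$ of squared norm at most $\varepsilon$. The choice $\delta=\varepsilon/L$ balances the two blocks: it tolerates a gain from retrimming comparable to the gain guaranteed by one gradient step.

## 2 Algorithm

Two feasible weight vectors differ by at most an $O(\alpha)$ fraction of the sample. We can therefore split the objective into a large part with fixed weights and a small part that accounts for changes of the weights. The first part is a smooth finite sum, so variance reduction applies to it. The second has curvature $O(\alpha L)$ in $x$, so its linearization stays accurate for many steps.

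Given an *anchor* $(\tilde w,\tilde x)$, define

$$\ell_i(x)=f_i(\tilde x)+\langle\nabla f_i(\tilde x),x-\tilde x\rangle,\qquad g(x)=\frac1n\sum_i\tilde w_if_i(x),\qquad c(w)=\frac1n\sum_i(w_i-\tilde w_i)\nabla f_i(\tilde x).$$

The algorithm descends on the model

$$M(w,x)=g(x)+\frac1n\sum_i(w_i-\tilde w_i)\ell_i(x)+r_1(w)+r_2(x),$$

while maintaining an estimate $v^k$ of $\nabla g(x^k)$.

### 2.1 Implementation and Features

To *refresh at $x^k$* means to evaluate all $n$ losses at $x^k$ and set

$$\tilde x=x^k,\qquad w^k=\tilde w\in\operatorname*{argmin}_wF(w,x^k),\qquad v^k=\nabla g(x^k).$$

> **Algorithm 1.** Choose $q\in(0,1]$. Set $\gamma=1/(22L)$ and $b=\lceil1/q\rceil$. Refresh at $x^0$. For $k=0,1,\dots$:
>
> 1. Set $x^{k+1}=\operatorname{prox}_{\gamma r_2}\big(x^k-\gamma(v^k+c(w^k))\big)$.
> 2. With probability $q$, refresh at $x^{k+1}$.
> 3. Otherwise, draw a list $I_k$ of $b$ independent uniform indices and set
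> $$v^{k+1}=v^k+\frac1b\sum_{i\in I_k}\tilde w_i\big(\nabla f_i(x^{k+1})-\nabla f_i(x^k)\big).$$
> If $q\ge\alpha$, take $w^{k+1}\in\operatorname{argmin}_w\{\frac1n\sum_iw_i\ell_i(x^{k+1})+r_1(w)\}$. If $q<\alpha$, keep $w^{k+1}=w^k$.

**Weight Updates.** For (1), step 3 discards the $m$ largest numbers $\ell_i(x^{k+1})$. This uses no evaluations, but it needs the $n$ stored anchor gradients and $n$ inner products. The method saves running time when a loss is more expensive to evaluate than an inner product.

**The Joint Step.** To reach $\delta=0$ when $r_2=0$, we replace step 1 by

$$\hat w^k\in\operatorname*{argmin}_w\Big\{M(w,x^k)-\frac\gamma2\|v^k+c(w)\|^2\Big\},\qquad x^{k+1}=x^k-\gamma\big(v^k+c(\hat w^k)\big).\tag{3}$$

This also uses no evaluations. For (1), it can be solved by searching the $\binom nm$ vertices of $W_h$. We use it only to settle the oracle complexity for $\delta<\varepsilon/L$, and do not claim that it runs in polynomial time.

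### 2.2 Connection to PAGE and to Linearized Models

The estimator $v^k$ is the SARAH/SPIDER estimator [12, 9] with the random refreshes of PAGE [10]. Linearizing components at a reference point has been used for convex outer functions by Zhang and Xiao [19] and by Carmon et al. [6]. Here we linearize only the *change* in the weights, which is the source of the factor $\alpha$.

### 2.3 Connection to SMART

SMART measures the weights by $\|(w-\bar w)/\tau\|^2$, where $\bar w$ minimizes $F(\cdot,x)+\|\cdot-w\|^2/(2\tau)$. Our measure controls this residual for every $\tau$, because $\|w-\bar w\|^2/(2\tau)\le\operatorname{gap}(w,x)$.

The converse fails. The SAGA variant in [1] takes $\tau$ of order $n/L$. Since $\|w-\bar w\|^2\le2m$, its residual is $O(L^2/n)$ for *every* feasible $w$. Our lower bounds are thus consistent with the sublinear rates in [1]. They show that those rates cannot, in general, be kept once the trimming is required to be accurate.

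## 3 Convergence Theory

Table 1 compares the bounds, with $L\Delta$ normalized to one.

| Result | Guarantee on the weights | Evaluations |
|---|---|---|
| No trimming [9, 10, 13] | not applicable | $\Theta(n+\sqrt n/\varepsilon)$ |
| Full gradient method | $\delta=0$ | $O(n/\varepsilon)$ |
| SMART [1] | proximal residual | $O(n+n^{2/3}/\varepsilon)$ |
| Corollary 3 | $0\le\delta\le\varepsilon/L$ | $\Theta(n+\sqrt{nm}/\varepsilon)$ |
| Corollary 3 | $\delta=\lambda\varepsilon/L$, $\ 1\le\lambda\le\min\{m,\sqrt n\}$ | $\Theta(n+\min\{\sqrt{nm/\lambda},n/\lambda\}/\varepsilon)$ |

*Table 1: Evaluations needed to reach accuracy $\varepsilon$.*

### 3.1 Sublinear Rates

The two theorems below are proved in Appendix A.

**Theorem 1 (Convergence Rate).** *Run Algorithm 1 on problem (2), and draw $t$ uniformly from $\{0,\dots,K-1\}$. Let $\theta=\max\{1,\min\{\alpha/q^2,1/q\}\}$. Then*

$$\mathbb E\operatorname{res}(w^t,x^{t+1})\le\frac{535L\Delta}K,\qquad \mathbb E\operatorname{gap}(w^t,x^{t+1})\le\frac{\theta\Delta}K.$$

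**Theorem 2 (Exact Trimming).** *Let $r_2=0$ and $q=\sqrt\alpha$, and use the joint step (3). With $t$ as above,*

$$\mathbb E\Big[\max_{w\in\operatorname{argmin}F(\cdot,x^t)}\operatorname{res}(w,x^t)\Big]\le\frac{276L\Delta}K.$$

From now on, set

$$\lambda=\max\{1,L\delta/\varepsilon\},\qquad n_\lambda=\min\big\{\sqrt{nm/\lambda},\ n/\lambda\big\}.$$

Note that $n_1=\sqrt{nm}$.

**Corollary 1 (Upper Bound).** *Suppose that $\delta\ge\varepsilon/L$ or $r_2=0$. With probability at least $7/10$, an $(\varepsilon,\delta)$-stationary pair can be found using $O\big(n+(\sqrt n+n_\lambda)L\Delta/\varepsilon\big)$ evaluations.*

*Proof.* Take $q=\max\{\sqrt n,n_\lambda\}/n$, so that $\theta\le\lambda$, and take $K=\lceil5350L\Delta/\varepsilon\rceil$. If $\delta\ge\varepsilon/L$, Theorem 1 gives $\mathbb E\operatorname{res}\le\varepsilon/10$ and $\mathbb E\operatorname{gap}\le\delta/10$. Otherwise $q=\sqrt\alpha$, and we apply Theorem 2 and compute optimal weights at $x^t$ with one more pass.

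The expected number of evaluations is at most $2n+K(qn+2b)\le2n+5qnK$. Stop at ten times this budget, and apply Markov's inequality to each of the at most three failure events. ∎

### 3.2 Linear Rates

Under a global error bound, in the spirit of the one in [1], restarting gives a linear rate.

**Corollary 2.** *Suppose that $\mu\,(F(w,x)-\inf F)\le\operatorname{res}(w,x)+L\operatorname{gap}(w,x)$ on $\operatorname{dom}F$, where $\mu>0$. For $\varepsilon\le\Delta/2$, a point with $\mathbb E\,\Phi(x)-\inf\Phi\le\varepsilon$ can be found with $O\big((n+\sqrt{nm}\,L/\mu)\log(\Delta/\varepsilon)\big)$ expected evaluations.*

*Proof.* Take $q=\sqrt\alpha$ and $K=\lceil1072L/\mu\rceil$. By Theorem 1, one run halves the expected value of $\Phi-\inf\Phi$. Restart from its output. ∎

## 4 Lower Bounds

We now consider problem (1). Let $N(\varepsilon,\delta)$ be the smallest budget of evaluations with which, in every dimension, some randomized algorithm finds an $(\varepsilon,\delta)$-stationary pair with probability at least $1/2$ on every instance with parameters $n,m,L,\Delta$. Queries may depend on the past in any way. Theorem 3 is proved in Appendix B.

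**Theorem 3 (Lower Bound).** *There are universal constants $c,C>0$ such that, if $n\ge C$, $1\le m\le n/2$, and $L\Delta/\varepsilon\ge C\lambda$, then*

$$N(\varepsilon,\delta)\ge c\big(n+n_\lambda L\Delta/\varepsilon\big).$$

We have $n_\lambda\ge\sqrt n$ exactly when $\lambda\le\min\{m,\sqrt n\}$. Combining Theorem 3 with Corollary 1 gives our main result.

**Corollary 3 (The Complexity of Trimming).** *Under the hypotheses of Theorem 3, if $\lambda\le\min\{m,\sqrt n\}$, then $N(\varepsilon,\delta)=\Theta(n+n_\lambda L\Delta/\varepsilon)$. In particular,*

$$N(\varepsilon,\delta)=\Theta\Big(n+\sqrt{nm}\,\frac{L\Delta}\varepsilon\Big)\qquad\text{for all }0\le\delta\le\varepsilon/L.$$

Convexity of the losses does not remove the obstruction. We prove the next theorem in Appendix C.

**Theorem 4 (Convex Losses).** *For every $\alpha_0\in(0,1/2]$ there are $c,C>0$ with the following property. Let $n\ge C$, $\alpha_0n\le m\le n/2$, $\delta\le\varepsilon/L$, and $L\Delta/\varepsilon\ge C$. Then, even if all the losses are required to be convex,*

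$$N(\varepsilon,\delta)\ge c\,n\min\Big\{\frac{L\Delta}\varepsilon,\ \frac{\sqrt n}{\log n}\Big\}.$$

Both lower bounds also hold for algorithms that output only $x$. They hold for any oracle whose answer depends only on $f_i$ in an arbitrarily small neighborhood of the query, so higher derivatives do not help.

**The Idea of the Construction.** The objective descends through a sequence of stages. At each stage a new random set of $m$ observations, the *key*, is made to look like the outliers. Trimming those observations pulls an auxiliary variable toward a point that encodes the key. The next descent direction becomes visible only near that point.

An evaluation of $f_i$ reveals little more than whether $i$ is in the key, so a stage costs $\Omega(n)$ evaluations. Replacing one key by another requires changing losses by about $n/m$, in units of $\varepsilon/L$. Smoothness permits this after about $\sqrt{n/m}$ gradient steps. Hence there is room for $\sqrt{m/n}\,L\Delta/\varepsilon$ stages.

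We borrow randomly rotated chains and radial compression from [16, 5, 2]. The closest construction is that of [13], which also adds up the costs of stages that each need $\Omega(n)$ queries. Its objective is smooth, and each stage has length $\sqrt n$. The new ingredient is to hide the information in the trimmed set, where the ranking amplifies it and so allows shorter stages.

## 5 Conclusion

Trimming $m$ observations raises the oracle complexity of smooth finite-sum optimization from $n+\sqrt n/\varepsilon$ to $n+\sqrt{nm}/\varepsilon$. In the worst case, variance reduction helps only if the trimmed fraction is small or the trimming is allowed to be inaccurate.

Our hard instances are high-dimensional and are not linear models, so fixed dimension and special losses may admit better bounds. We also leave open the convex case at higher accuracy, and whether the rate $\sqrt{nm}/\varepsilon$ can be attained with $\delta=0$ in polynomial time.

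## Appendix A. Proofs of Theorems 1 and 2

**Notation.** Let $\mathbb E_k$ be the expectation given the history at the start of iteration $k$. The symbols $\tilde w,\tilde x,g,c$ and $M=M_k$ refer to the anchor at that time. In the basic algorithm put $\hat w^k=w^k$, so that both variants can be treated together.

- **Steps and errors.** Let $d^k=x^{k+1}-x^k$, $e^k=v^k-\nabla g(x^k)$, $A_k=\|x^k-\tilde x\|^2$, and $\hat A_k=\|x^{k+1}-\tilde x\|^2$.
- **Gains from retrimming.** Let $G_k=\operatorname{gap}(\hat w^k,x^{k+1})$. Let $D_k=M(\hat w^k,x^{k+1})-\min_wM(w,x^{k+1})$ if $q\ge\alpha$, and $D_k=0$ otherwise.
- **Predicted decrease.** Let
$$Q_k(w,x)=M(w,x)-g(x)+g(x^k)+\langle v^k,x-x^k\rangle+11L\|x-x^k\|^2.$$
Step 1 minimizes $Q_k(w^k,\cdot)$, and (3) minimizes $Q_k$ jointly. Since $Q_k(w,x^k)=M(w,x^k)$, in both cases $\Pi_k:=M(w^k,x^k)-Q_k(\hat w^k,x^{k+1})\ge0$.
- **Model error.** Let $E(w,x)=\frac1n\sum_i(w_i-\tilde w_i)(f_i(x)-\ell_i(x))$, so that $F=M+E$.

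Smoothness and $\|w-w'\|_1\le2m$ give, for $w,w'\in\operatorname{dom}r_1$,

$$|E(w,x)-E(w',x)|\le\alpha L\|x-\tilde x\|^2,\qquad\|\nabla_xE(w,x)\|\le2\alpha L\|x-\tilde x\|.\tag{4}$$

Also $E(\tilde w,\cdot)=0$, and $w^k=\tilde w$ whenever $q<\alpha$. Thus, for every $q$ and for $w\in\{w^k,\hat w^k\}$,

$$|E(w,x)|\le qL\|x-\tilde x\|^2,\qquad\|\nabla_xE(w,x)\|\le2qL\|x-\tilde x\|.\tag{5}$$

Define

$$X_k=M_k(w^k,x^k)+\frac{\|e^k\|^2}{qL}+4qLA_k,$$

$$Y_k=L\|d^k\|^2+\frac{\|e^k\|^2}{2L}+q^2L\hat A_k+qG_k+(1-q)D_k+\Pi_k.$$

Both theorems follow from one lemma, which we prove last.

**Lemma 1 (Expected Decrease).** $\mathbb E_kX_{k+1}\le X_k-Y_k$.

We have $X_0=\Phi(x^0)$, and (5) gives $X_k\ge F(w^k,x^k)\ge\inf\Phi$. Hence $\sum_k\mathbb EY_k\le\Delta$.

**Proof of Theorem 1.** Step 1 gives $-v^k-c(w^k)-22Ld^k\in\partial r_2(x^{k+1})$. Moreover,

$$\frac1n\sum_iw_i\nabla f_i(x)=\nabla g(x)+c(w)+\nabla_xE(w,x).\tag{6}$$

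The function $g$ is $L$-smooth. By (5), (6) and the Cauchy–Schwarz inequality,

$$\operatorname{res}(w^k,x^{k+1})\le\big(23L\|d^k\|+\|e^k\|+2qL\hat A_k^{1/2}\big)^2\le(529+2+4)LY_k.$$

If $q<\alpha$, then $G_k\le Y_k/q=\theta Y_k$. If $q\ge\alpha$, then (4) gives $G_k\le D_k+\alpha L\hat A_k$, so

$$G_k\le qG_k+(1-q)D_k+\alpha L\hat A_k\le\theta Y_k.$$

Take expectations and average over $k$. ∎

**Proof of Theorem 2.** Let $w^*$ minimize $F(\cdot,x^k)$. By (4), $M(w^*,x^k)\le M(w^k,x^k)+\alpha LA_k$. Using $w^*$ as a candidate in (3) yields

$$\Pi_k\ge\frac\gamma2\|v^k+c(w^*)\|^2-\alpha LA_k.$$

Now apply (4) and (6), together with $\alpha=q^2$ and $A_k\le\hat A_{k-1}$:

$$\operatorname{res}(w^*,x^k)\le3\big(44L(\Pi_k+\alpha LA_k)+\|e^k\|^2+4\alpha^2L^2A_k\big)\le132LY_k+144LY_{k-1}.$$

Here $A_0=0$ and we set $Y_{-1}=0$. Take expectations and average over $k$. ∎

**Proof of Lemma 1.** By smoothness and Young's inequality,

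$$g(x^{k+1})\le g(x^k)+\langle v^k,d^k\rangle+\frac{\|e^k\|^2}{2L}+L\|d^k\|^2.$$

Therefore

$$M(\hat w^k,x^{k+1})\le M(w^k,x^k)-\Pi_k+\frac{\|e^k\|^2}{2L}-10L\|d^k\|^2.\tag{7}$$

After a refresh, the new model value is $F(\hat w^k,x^{k+1})-G_k$. Otherwise it is $M(\hat w^k,x^{k+1})-D_k$. So by (5),

$$\mathbb E_kM_{k+1}(w^{k+1},x^{k+1})\le M(\hat w^k,x^{k+1})+q^2L\hat A_k-qG_k-(1-q)D_k.\tag{8}$$

A refresh sets $e^{k+1}=0$. Otherwise $e^{k+1}-e^k$ has mean zero and second moment at most $L^2\|d^k\|^2/b$. Since $bq\ge1$,

$$\frac{\mathbb E_k\|e^{k+1}\|^2}{qL}\le\frac{\|e^k\|^2}{qL}-\frac{\|e^k\|^2}L+L\|d^k\|^2.\tag{9}$$

Finally, $\mathbb E_kA_{k+1}=(1-q)\hat A_k$ and $\hat A_k\le(1+q/2)A_k+(1+2/q)\|d^k\|^2$. Hence

$$4qL\,\mathbb E_kA_{k+1}+2q^2L\hat A_k=qL(4-2q)\hat A_k\le4qLA_k+8L\|d^k\|^2.\tag{10}$$

Adding (7)–(10) proves the lemma. ∎

## Appendix B. Proof of Theorem 3

The notation of Appendix A is not used below. The construction has an integer parameter $T\ge0$ and a slope $\kappa\in(0,10^{-4}]$. Assume $n\ge64$, and set

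$$p=\lceil m/32\rceil,\qquad S=\lfloor n/(2p)\rfloor,\qquad R=\max\{\sqrt{n/p},\,10^4/\kappa\},$$

$$\Lambda=8R(\sqrt T+2)/\kappa,\qquad d=T+\big\lceil32\Lambda^2\log\big(40n(T+1)^2\big)\big\rceil.$$

Then $S\ge16$ and $pS\ge n/4$. We reserve $2J$ of the losses for Appendix C, where $0\le J\le p/2$, and put $n'=n-2J$. For Theorem 3 we take $J=0$.

**The Hidden Data.** In $\{1,\dots,n'\}$, fix $p$ disjoint blocks of size $S$, and $m-J-p$ further indices outside the blocks. A *key* is the indicator vector of these further indices together with one *marked* index from each block.

Draw independent uniform keys $s^1,\dots,s^{T+1}$, and put $a^t=\mathbf 1-s^t$. Then $\|a^t\|_1=h-J$. Independently, draw a uniformly random orthonormal family $v_1,\dots,v_T$ in $\mathbb R^d$.

**Cutoff Functions.** Let $\psi(s)$ equal $1$ for $s\le1$, $1-2(s-1)^2$ on $[1,\frac32]$, $2(2-s)^2$ on $[\frac32,2]$, and $0$ for $s\ge2$. For a closed convex set $K$, put $\psi_{K,r}=\psi(\operatorname{dist}(\cdot,K)/r)$.

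The gradient of $\psi_{K,r}$ has norm at most $2/r$ and is $(4/r^2)$-Lipschitz. For $K=\{0\}$ this follows from $|\psi'|\le2$ and $|\psi''|\le4$. In general, $\nabla\psi_{K,r}=\nabla\psi_{\{0\},r}\circ(I-P_K)$, and $I-P_K$ is nonexpansive, where $P_K$ is the projection onto $K$.

**The Building Blocks.** The variable is $x=(u,y)\in\mathbb R^{n'}\times\mathbb R^d$.

- *Progress.* Let $\rho(y)=\psi(\|y\|/(2\Lambda))\,y$ and $z_t=z_t(y)=\langle v_t,\rho(y)\rangle$. Then $\rho(y)=y$ for $\|y\|\le2\Lambda$, and $\|\rho\|\le4\Lambda$. The Jacobian of $\rho$ has norm at most $5$ and is $(6/\Lambda)$-Lipschitz.
- *Stages.* For $t\le T+1$, let $K_t=\{z\in\mathbb R^T:z_j\ge R\text{ for }j<t,\ z_t\le2\}$, omitting the last condition when $t=T+1$. Let $B_t=\psi_{K_t,R/8}$, which depends only on the $z_j$ with $j\le t$. The sets $K_t$ are at least $R-2$ apart, so the $B_t$ have disjoint closed supports.
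- *Locks.* Let $\Gamma_t(u)=\psi\big(8\|u-a^t/\sqrt p\|\big)$.
- *Slopes.* Let $\varphi(0)=\chi(0)=0$, $\chi'(s)=\psi(|s|)$, and $\varphi'(s)=(1-\psi(|s|))\,\psi(s-R+1)$. Then $|\chi|\le2$, $\varphi\le R$, and $\varphi=0$ on $[-1,1]$. Both derivatives are nonnegative, and $\varphi'+\chi'\le1$, with equality for $s\le R$.

**The Losses.** Put

$$H(u,z)=\sum_{t=1}^T\big[\varphi(z_t)+\Gamma_t(u)B_t(z)\chi(z_t)\big],$$

$$f_0(x)=\tfrac12\|u\|^2+\tfrac12(\|y\|-\Lambda)_+^2-\kappa H(u,z(y)),$$

$$g_i(x)=\frac hp\Big(3\sum_{t=1}^{T+1}s_i^tB_t(z(y))-1-\sqrt p\,u_i\Big),\qquad f_i=f_0+g_i\quad(1\le i\le n').$$

The starting point is $x^0=(\mathbf 1/\sqrt p,0)$. For any $w\in[0,1]^{n'}$, define $G(w,x)=f_0(x)+h^{-1}\sum_iw_ig_i(x)$. When $J=0$ and $w\in W_h$, we have $F=(h/n)G$. Completing the square gives

$$G(w,x)=\frac12\Big\|u-\frac w{\sqrt p}\Big\|^2-\frac{\|w\|^2+2\|w\|_1}{2p}+\frac12(\|y\|-\Lambda)_+^2+Z,\tag{11}$$

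where $Z=-\kappa H(u,z)+\frac3p\sum_t\langle w,s^t\rangle B_t(z)$.

Call $x$ *terminal* if $z(y)\in K_{T+1}$ and $\|u-a^{T+1}/\sqrt p\|\le1/8$.

**Lemmas Leading to Theorem 3.** We state three lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 2 (Regularity).** *There is a universal $L_0\ge1$ such that $f_0,\dots,f_{n'}$ are $L_0$-smooth. They are $\frac12$-strongly convex in $u$ for fixed $y$. If $w\in[0,1]^{n'}$ and $\|w\|_1\le h$, then for all $x$,*

$$G(a^1,x^0)-G(w,x)\le17+\kappa RT.$$

**Lemma 3 (Stationary Points Are Terminal).** *Let $w\in[0,1]^{n'}$.*

*(a) If $\|y\|>2\Lambda$, then $\langle\nabla_yG(w,x),y/\|y\|\rangle\ge1$.*

*(b) If $\|\nabla_xG(w,x)\|\le\kappa/2$ and $G(w,x)\le G(a^t,x)+10^{-3}$ for all $t$, then $x$ is terminal.*

**Lemma 4 (Terminal Points Are Hard to Find).** *An algorithm that makes at most $(T+1)n/2240-1$ queries to $f_0,\dots,f_{n'}$ outputs a terminal point with probability at most $1/4$.*

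**Proof of Theorem 3.** Take $J=0$ and

$$\kappa=\frac{10^{-4}}{\sqrt\lambda},\qquad A=\frac{16L_0\varepsilon}{L\kappa^2},\qquad T=\Big\lfloor\frac\Delta{2A\kappa R}\Big\rfloor.$$

Use the $L$-smooth losses $Af_i(\cdot/\omega)$, where $\omega^2=AL_0/L$, and start at $\omega x^0$. Since $A=\Theta(\lambda\varepsilon/L)$, a large enough $C$ ensures $\Delta\ge34A$. By Lemma 2, the initial suboptimality is then at most $A(17+\kappa RT)\le\Delta$.

Suppose $(w,\omega x)$ is $(\varepsilon,\delta)$-stationary for this instance. Since $h/n\ge1/2$ and $\delta\le\lambda\varepsilon/L$,

$$\|\nabla_xG(w,x)\|^2\le\frac{4L_0\varepsilon}{AL}=\frac{\kappa^2}4,\qquad G(w,x)-G(a^t,x)\le\frac{2\delta}A\le10^{-3}.$$

By Lemma 3, $x$ is terminal. Lemma 4 and averaging over the hidden data give $N(\varepsilon,\delta)>(T+1)n/2240-1$. Finally, $\kappa R=O(\max\{\sqrt{n/(m\lambda)},1\})$, so

$$n(T+1)\ge\max\Big\{n,\frac{n\Delta}{2A\kappa R}\Big\}=\Omega\Big(n+n_\lambda\frac{L\Delta}\varepsilon\Big).\qquad∎$$

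### Proofs of the Lemmas

**Proof of Lemma 2.** Consider $-\kappa H+(3h/p)\sum_ts_i^tB_t$ as a function of $(u,z)$, with $s_0^t=0$. The separable sum $\sum_t\varphi(z_t)$ is $O(1)$-smooth. Each product $\Gamma_tB_t\chi(z_t)$ is $O(1)$-smooth, and so is each $(h/p)B_t$, because $h/p\le R^2$. Terms with different $t$ have disjoint closed supports, so the whole function is $O(1)$-smooth.

Its $z$-gradient has norm $O(\sqrt T+R)=O(\Lambda)$. By the bounds on the Jacobian of $\rho$, it stays $O(1)$-smooth after substituting $z=z(y)$. The remaining terms of $f_i$ are affine or $1$-smooth. For fixed $y$, the gradient $\kappa\nabla_uH$ is Lipschitz with constant $512\kappa\le\frac12$, which gives the strong convexity.

Since $z(0)=0\in K_1$, formula (11) gives

$$G(a^1,x^0)=\frac{m-J}{2p}-\frac{3(h-J)}{2p},\qquad G(w,x)\ge-\frac{3h}{2p}-\kappa(RT+2).$$

Subtract, and use $m\le32p$ and $J\le p/2$. ∎

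**Proof of Lemma 3.** Put $\sigma_j=\varphi'(z_j)+\Gamma_j(u)B_j(z)\chi'(z_j)\in[0,1]$. Then $\nabla_zZ=-\kappa\sigma+\xi$, where $\xi$ collects the terms containing some $\nabla B_t$. At most one $\nabla B_t$ is nonzero, and its coefficient has magnitude at most $3m/p+2\kappa\le97$. Thus

$$\|\xi\|\le97\cdot16/R\le\kappa/6.$$

It follows that $\|\nabla_yZ\|\le5\kappa(\sqrt T+1)\le\sqrt T+1$. For $\|y\|>\Lambda$, therefore,

$$\langle\nabla_yG,y/\|y\|\rangle\ge\|y\|-\Lambda-\sqrt T-1.$$

This proves (a). Under the hypotheses of (b), it also gives $\|y\|\le\Lambda+\sqrt T+2<2\Lambda$, so $\rho$ is the identity near $y$.

If $z_j\le R$, the penalty $\frac12(\|y\|-\Lambda)_+^2$ contributes at most $(\sqrt T+2)R/\Lambda=\kappa/8$ to $\langle\nabla_yG,v_j\rangle$. Hence $-\kappa/2\le\kappa/8+\kappa/6-\kappa\sigma_j$, and so

$$z_j\le R\quad\Longrightarrow\quad\sigma_j<1.\tag{12}$$

In particular, $z_j\le R$ forces $\varphi'(z_j)<1$, and hence $|z_j|<2$. Let $t$ be the first index with $z_t\le R$, or $t=T+1$ if there is none. Then $z\in K_t$, so $B_t=1$ and all other $B_j$ vanish.

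Put $e=u-w/\sqrt p$. By (11), $e=\nabla_uG+\kappa\nabla_uH$. Since $\|\nabla_uH\|\le32$, we have $\|e\|\le33\kappa$. With $D=\|w-a^t\|/\sqrt p$,

$$G(w,x)-G(a^t,x)=\frac1p\sum_i(w_i-a_i^t)(3s_i^t-1-w_i)-\frac{\langle w-a^t,e\rangle}{\sqrt p}\ge D^2-33\kappa D.$$

Indeed, the $i$th summand is $w_i(2-w_i)\ge w_i^2$ when $s_i^t=1$, and $1-w_i^2\ge(1-w_i)^2$ when $s_i^t=0$.

The left side is at most $10^{-3}$, so $D\le0.04$. Therefore $\|u-a^t/\sqrt p\|\le D+\|e\|<1/8$, and $\Gamma_t(u)=1$. If $t\le T$, this gives $\sigma_t=\varphi'(z_t)+\chi'(z_t)=1$, contradicting (12). Hence $t=T+1$ and $x$ is terminal. ∎

**Proof of Lemma 4.** Fix the algorithm's random seed, and treat its output as one more query. Put $N_0=pS/280\ge n/1120$. There are at most $(T+1)N_0/2$ queries in all.

*Step 1: an idealized game.* The game starts in stage $1$. In stage $t$, a query $(i,(u,y))$ is a *hit* if $\|u-a^t/\sqrt p\|\le1/4$, and a *miss* otherwise.

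- On a miss, reveal $s_i^t$, and answer with the function obtained from $f_i$ by replacing $z_t,\dots,z_T$ with zeros. After this replacement, $B_j=0$ for $j>t$ and the $t$th term of $H$ vanishes. So the answer depends only on $s_i^t$ and on the $s^j,v_j$ with $j<t$.
- On a hit, reveal $s^t$, and also $v_t$ if $t\le T$. Answer with the function obtained from $f_i$ by ending all sums over stages at index $t$. Then move to stage $t+1$.

The game ends at the hit in stage $T+1$.

Call a query in stage $t$ *bad* if $|z_j(y)|\ge1$ for some $j\ge t$. Near a query that is not bad, $\varphi(z_j)=0$ for $j\ge t$, $B_j=0$ for $j>t$, and $B_t$ does not depend on $z_t$. Near a miss we also have $\Gamma_t=0$. Thus the game's answer agrees with $f_i$ on a neighborhood of every query that is not bad.

Given the history in stage $t$, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. A uniform unit vector $v\in\mathbb R^k$ satisfies $\Pr(|\langle v,\zeta\rangle|\ge1)\le2e^{-k/(2\|\zeta\|^2)}$ for fixed $\zeta$ [3, Lemma 2.2]. So the probability that the game contains a bad query is at most

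$$n(T+1)\cdot T\cdot2e^{-(d-T)/(32\Lambda^2)}\le1/20.$$

In the absence of bad queries, the real run agrees with the game until the game ends. A terminal query is bad in stages $t\le T$, and is a hit in stage $T+1$. It therefore suffices to show that the game ends within the budget with probability at most $1/5$.

*Step 2: one stage.* Condition on the history at the start of stage $t$. The key $s^t$ is still uniform. We claim that the stage ends within $N_0$ queries with probability at most $1/10$.

Consider the run of up to $N_0$ queries in which every query is declared a miss. It produces the same queries as the game up to and including the first hit. Its queries depend on $s^t$ only through the revealed bits.

Call a block *spoiled* once it has received at least $S/2$ queries or its marked index has been queried. At most $2N_0/S$ blocks receive that many queries. A query in an unspoiled block finds the marked index with conditional probability at most $2/S$. The expected number of spoiled blocks is thus at most $4N_0/S=p/70$. By Markov's inequality, fewer than $p/4$ blocks are spoiled, except with probability $16/280$.

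Condition on a transcript of this run with fewer than $p/4$ spoiled blocks. The marked indices of the unspoiled blocks are independent, and each is uniform over more than $S/2$ positions. For a query point $u$, let $s'$ be a key minimizing $\|\sqrt p\,u-(\mathbf 1-s')\|$. If the query is a hit, then $\|s'-s^t\|^2\le p/4$, so the two keys differ in at most $p/8$ blocks. They must then agree in at least $k=\lfloor p/2\rfloor+1$ unspoiled blocks.

Take a union bound over the queries and over sets of $k$ blocks. Since $p\le2k$ and $S\ge16$, the probability of a hit is at most

$$N_0\,2^p\Big(\frac2S\Big)^k\le\frac{pS}{280}\Big(\frac8S\Big)^k\le\frac{8p}{280}\,2^{-\lfloor p/2\rfloor}\le\frac{12}{280}.$$

Adding $16/280$ proves the claim.

*Step 3: all stages.* The expected number of stages completed within $N_0$ queries each is at most $(T+1)/10$. If the game ends within $(T+1)N_0/2$ queries, at least $(T+1)/2$ stages are of this kind. By Markov's inequality, this has probability at most $1/5$. ∎

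## Appendix C. Proof of Theorem 4

We make the losses of Appendix B convex by adding a quadratic in $y$. We then cancel that quadratic with a concave piecewise linear function, which the trimming produces from the $2J$ reserved losses. Constants in this appendix may depend on $\alpha_0$.

**The Losses.** Take $\kappa=10^{-4}$ and

$$\beta=L_0+2L_0^2,\qquad\eta=\frac{\kappa^2}{1152\beta},\qquad\nu=\frac\kappa{16\beta\sqrt d},\qquad M=\Big\lceil\frac{2\Lambda}\nu\Big\rceil,\qquad J=d(2M+1).$$

For $T\le n$ we have $R=O(1)$, $\Lambda=O(\sqrt{T+1})$, and $d=O((T+1)\log n)$. Hence $J=O((T+1)^2\log^{3/2}n)$. Choose $c_1>0$ so small that, for $n$ large and $T\le c_1\sqrt n/\log n$,

$$J\le p/2\qquad\text{and}\qquad6Jn/(mp)\le\eta.\tag{13}$$

The first $n'$ losses are $f_i+\frac\beta2\|y\|^2$. The others come in pairs, indexed by $\iota=(l,j,\pm)$ with $1\le l\le d$ and integers $|j|\le M$:

$$f_0+\frac\beta2\|y\|^2+h\,b_\iota(y),\qquad b_\iota(y)=\pm\frac{\beta\nu}2(y_l-j\nu).$$

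All $n$ losses are $(L_0+\beta)$-smooth. They are also convex. Indeed, by Lemma 2, the inner product of a displacement $(u',y')$ with the resulting change in the gradient is at least

$$\tfrac12\|u'\|^2-2L_0\|u'\|\|y'\|+(\beta-L_0)\|y'\|^2\ge0.$$

**The Objective.** Write a vector in $W_h$ as $(w,\zeta)$, where $\zeta$ weights the paired losses. Given $y$, let $\zeta^\circ$ select from each pair one member with $b_\iota(y)\le0$. Then

$$\hat F:=\frac nhF=G(w,x)+\frac\beta2\|y\|^2+\sum_\iota\zeta_\iota b_\iota(y)=G(w,x)+U(y)+P,\tag{14}$$

where

$$U(y)=\frac\beta2\sum_l\Big(y_l^2-\nu\sum_j|y_l-j\nu|\Big),\qquad P=\sum_\iota|\zeta_\iota-\zeta_\iota^\circ|\,|b_\iota(y)|\ge0.$$

Between grid points $k\nu$ and $(k+1)\nu$, the $l$th term in parentheses exceeds its value at zero by $(y_l-k\nu)(y_l-(k+1)\nu)\ge-\nu^2/4$. The same formula holds on the two unbounded intervals, with $k=M$ and $k=-M-1$. Thus $U\ge U(0)-\beta d\nu^2/8\ge U(0)-1$. By Lemma 2, the initial suboptimality for $\hat F$ is at most $18+\kappa RT$.

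**Lemma 5.** *Suppose $(w,\zeta)\in W_h$ minimizes $\hat F(\cdot,x)$ to within $\eta$, and $\|\nabla_x\hat F\|\le\kappa/4$ at $((w,\zeta),x)$. Then $x$ is terminal.*

**Proof of Theorem 4.** Rescale as in the proof of Theorem 3, with $L_0+\beta$ in place of $L_0$ and with $A=C_1\varepsilon/L$. For a large constant $C_1$, every $(\varepsilon,\varepsilon/L)$-stationary pair satisfies the hypotheses of Lemma 5 once the scaling is undone. Take

$$T=\Big\lfloor\min\Big\{\frac\Delta{2A\kappa R},\ \frac{c_1\sqrt n}{\log n}\Big\}\Big\rfloor.$$

If $C\ge36C_1$, the initial suboptimality is at most $\Delta$. The added terms do not depend on the hidden data, so a query to a new loss can be simulated by one query to one of $f_0,\dots,f_{n'}$. Lemma 4 gives $N(\varepsilon,\delta)>(T+1)n/2240-1$, which proves the theorem. ∎

**Proof of Lemma 5.** Each $(a^t,\zeta^\circ)$ lies in $W_h$, so (14) gives $G(w,x)\le G(a^t,x)+\eta$ for all $t$. By Lemma 3(b), it remains to show $\|\nabla_xG\|\le\kappa/2$.

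*The paired weights are nearly $\zeta^\circ$.* Since $\nabla_uG=\nabla_u\hat F$, we have $\|u-w/\sqrt p\|\le33\kappa\le1$, as in the proof of Lemma 3. Hence

$$\frac1h\sum_i|g_i(x)|\le\frac{2n+\sqrt{pn}}p\le\frac{3n}p.$$

The sum $\|w\|_1$ is within $J$ of $h-J$. Move $w$ along the segment toward $0$ or toward $\mathbf 1$ until its sum is $h-J$, and call the result $w'$. Each coordinate moves by at most $J/(m-J)\le2J/m$, so $G$ changes by at most $6Jn/(mp)\le\eta$, by (13). Comparing with $(w',\zeta^\circ)\in W_h$ in (14) gives $P\le2\eta$.

*The added gradients nearly cancel.* Let $\bar y$ be the projection of $y$ onto $[-M\nu,M\nu]^d$. The $l$th coordinate of $\sum_\iota\zeta_\iota^\circ\nabla b_\iota$ is $-\frac{\beta\nu}2\sum_j\operatorname{sign}(y_l-j\nu)$, where $\operatorname{sign}(0)=\pm1$. This is within $\beta\nu/2$ of $-\beta\bar y_l$.

Let $\mu_l$ be the sum of $|\zeta_\iota-\zeta_\iota^\circ|$ over the indices $\iota=(l,\cdot,\cdot)$, and let $P_l$ be their contribution to $P$. For $r>0$, at most $2+4r/\nu$ of these indices have $|y_l-j\nu|\le r$. The others have $|b_\iota|\ge\beta\nu r/2$. Therefore

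$$\nu\mu_l\le\inf_{r>0}\Big(2\nu+4r+\frac{2P_l}{\beta r}\Big)\le2\nu+6\sqrt{P_l/\beta}.$$

Replacing $\zeta^\circ$ by $\zeta$ changes the $l$th coordinate by at most $\beta\nu\mu_l/2$. We conclude that

$$\big\|\nabla_y\hat F-\nabla_yG-\beta(y-\bar y)\big\|\le2\beta\nu\sqrt d+3\sqrt{\beta P}\le\kappa/4.\tag{15}$$

Note that $\langle y-\bar y,y\rangle\ge0$. If $\|y\|>2\Lambda$, then Lemma 3(a) and (15) give $\|\nabla_y\hat F\|\ge1-\kappa/4$, contrary to the hypothesis. Hence $\|y\|\le2\Lambda\le M\nu$, so $\bar y=y$. Now (15) gives $\|\nabla_xG\|\le\kappa/2$. ∎
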